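# The Worst Case of QR-based Column Subset Selection through Sparse Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SE-QRCS algorithm of Fakih and Grigori selects $k$ columns of $A\in\mathbb R^{d\times n}$ by two strong rank-revealing QR factorizations with parameter $f$. The first is applied to a sparse sketch $A\Omega^T$ with $\ell$ columns, and the second to the columns of $A$ that enter the chosen pivots. In this paper, we determine its worst-case rank-revealing factor over all pivots that these factorizations may return. Suppose that $\Omega$ has $s\le \ell^{1/8}$ random signs per column, $\ell\ge Ck^2$, $n\ge\ell\log\ell$, $f\ge2$ and $k$ is large. Then the factor is $\Theta(f^2k^{3/2}\sqrt n)$ for every $d\ge k$. For fixed $f$ this is $k$ times the Gu–Eisenstat factor. For CountSketch with $100k^2\le\ell\le k^{10}$, a second example forces greedy pivoting to lose a factor of order at least $k\sqrt n$. Finally, for CountSketch with $\ell\ge20k$, a guarantee covering all allowed pivots requires $\ell$ of order $k^2$. With Gaussian values in place of signs, every balanced partition into $\ell\ge k$ buckets gives the factor $O(f^3k^3\sqrt{n\log 2\ell})$ with constant probability, without any embedding property.

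## 1 Introduction

We consider the selection of a set $S$ of $k$ columns that reveals the spectrum of a matrix $A\in\mathbb R^{d\times n}$ of rank at least $k$. Moving these columns to the front gives a partial factorization
$$A\Pi=Q\begin{pmatrix}R_{11}&R_{12}\\&R_{22}\end{pmatrix},\qquad R_{11}\in\mathbb R^{k\times k}.$$
We measure its quality by the smallest number $\rho=\rho(S)$ such that, for all $i\le k$ and all $j$,
$$\sigma_i(A)\le\rho\,\sigma_i(R_{11}),\qquad \sigma_j(R_{22})\le\rho\,\sigma_{k+j}(A),\qquad \|R_{11}^{-1}R_{12}\|_2\le\rho. \tag{1}$$
We set $\rho=\infty$ if $R_{11}$ is singular. The strong rank-revealing QR factorization (sRRQR) of Gu and Eisenstat [11], with parameter $f>1$, achieves $\rho\le\sqrt{1+f^2k(n-k)}$. The order $\sqrt{kn}$ is sharp for this type of pivoting [6], and already for $k=1$ no selection avoids a factor $\sqrt n$ [8].

Sketching $A$ from the left reduces the number of rows seen by the pivot search [10]. For wide matrices, Fakih and Grigori [9] sketch from the right. Their algorithm, SE-QRCS, forms $B=A\Omega^T$, where $\Omega\in\mathbb R^{\ell\times n}$ has $s$ nonzeros per column. It selects $k$ columns of $B$ by sRRQR, collects the $p$ columns of $A$ that contribute to them, and applies sRRQR to those. Cheung, Kwok and Lau [3] had used the same lifting step to find linearly independent columns over a field. Assuming that $\Omega$ is an $\epsilon$-embedding of the whole row space of $A$, and building on [7], Fakih and Grigori state the bound
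$$\rho\le\sqrt{1+\frac{4\omega^*}{1-\epsilon}\bigl(1+f^2k(\ell-k)\bigr)\bigl(1+f^2k(p-k)\bigr)}. \tag{2}$$
Here $\omega^*$ is a maximal bucket load, which they give as $O(\sqrt s\,p/\ell)$. Since $p\approx ksn/\ell$, the bound has order $f^2k^{3/2}\sqrt{\omega^*sn}$. It multiplies two worst cases, although a random sketch separates the two stages. One might therefore hope that a better analysis would recover, or even improve on, the Gu–Eisenstat bound.

In this paper we show that the factor $\sqrt{\omega^*s}$ and the embedding of the row space can both be removed, and that what remains is sharp. If $n\ge\ell\log\ell$ and $s\le\ell^{1/4}$, then with probability $1-O(k^2/\ell+\ell^{-1/2})$ every output of SE-QRCS satisfies
$$\rho=O\bigl(f^2k^{3/2}\sqrt n\bigr). \tag{3}$$
If moreover $f\ge2$, $k$ is large, $\ell\ge k^2$ and $s\le\ell^{1/8}$, we construct a fixed matrix on which, with high probability, some output attains (3). For $f=2$ and $\ell\ge k^3$, such an output is reached by a legal sequence of interchanges in Algorithm 4 of [11].

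The example combines three losses. The selected buckets have sums of equal sign, which costs $k\sqrt{n/\ell}$. Large columns are spread over the other buckets, which costs $\sqrt\ell$. The second factorization costs $\sqrt k$. Choosing extreme buckets gains a further $\sqrt{\log\ell}$, but the extreme values among the unselected buckets take it back. This cancellation is why (3) has no logarithm.

That example uses the freedom that sRRQR has in choosing its interchanges. The experiments of [9] use greedy column pivoting (QRCP) in both stages. For $s=1$, large $k$, $100k^2\le\ell\le k^{10}$ and $n\ge\ell\log\ell$, we give a second matrix for this implementation. With probability $0.9$, both greedy factorizations pass the sRRQR test with $f=2$, and yet the spectral error is at least $ck\sqrt n\,\sigma_{k+1}(A)$.

We then ask how small the sketch can be when $s=1$. Embedding a $k$-dimensional subspace needs order $k^2$ buckets [14]. This does not decide the question, because the lifting step can recover columns that collide. We prove that, with random signs and $\ell\ge20k$, order $k^2$ buckets are nevertheless needed to control all outputs. With Gaussian values, any balanced partition into $\ell\ge k$ buckets suffices, at the price of a higher power of $k$. Table 1 collects the bounds.

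| | sRRQR [11] | SE-QRCS, bound in [9] | SE-QRCS, Theorems 3.3 and 4.2 | Gaussian values, Theorem 5.2 |
|---|---|---|---|---|
| $\rho$ | $\Theta(\sqrt{kn})$ | $O(k^{3/2}\sqrt{\omega^*n})$ | $\Theta(k^{3/2}\sqrt n)$ | $O(k^3\sqrt{n\log 2\ell})$ |
| sketch size | none | $\ell\ge Cd^2$ | $\ell\ge Ck^2$ | $\ell\ge k$ |

*Table 1: Worst-case factor and sufficient sketch size for $s=1$, fixed $f\ge2$, large $k$, $n\ge\ell\log\ell$ and constant success probability.*

Section 2 gives the definitions and tools. Section 3 proves (3), and Section 4 constructs the two examples. Section 5 treats the sketch size.

## 2 Preliminaries

This section fixes the notation, describes the pivots that sRRQR may return, and records two properties of sparse sign matrices.

### 2.1 Notations

We write $a_j$ and $b_i$ for the columns of $A$ and $B$, and $X_I$ for the columns of $X$ indexed by $I$. The vectors $e_i$ form the standard basis, and $\mathbf 1$ is the vector of ones. An unmarked norm is Euclidean or spectral. We put
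$$\tau(X)=\sum_{i\ge k}\sigma_i(X)^2 .$$
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $k_0,\ell_0$ are sufficiently large absolute constants. Logarithms are natural and arithmetic is exact.

We use the inequalities of Bernstein, Efron–Stein, Paley–Zygmund and McDiarmid [2]. The last states that a function of independent variables, which changes by at most $c_j$ when variable $j$ changes, deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/\sum c_j^2)$.

### 2.2 Strong Rank Revealing QR Factorization

**Definition 2.1.** A set $I$ of $k$ independent columns of $X$ is *admissible* if every column $a$ of $X$, written as $a=X_Iw+e$ with $e\perp\operatorname{range}(X_I)$, satisfies
$$w_i^2+\omega_i^2\|e\|^2\le f^2\qquad(1\le i\le k), \tag{4}$$
where $\omega_i$ is the norm of row $i$ of $X_I^+$. If $X$ has $N$ columns and rank $r<k$, an admissible set is any set of $\min(k,N)$ columns that contains an admissible set of size $r$.

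Condition (4) is the stopping test of Algorithm 4 in [11]. That algorithm starts from the first $k$ columns, and repeatedly interchanges any pair that violates (4). In the rank-deficient case we can take $e=0$ and $\|w\|_\infty\le f$. Otherwise, summing (4) over $i$, as in [7], gives $\|w\|^2+\|e\|^2/\sigma_k(X_I)^2\le f^2k$. In both cases, for all $x$,
$$(x^Ta)^2\le f^2k\bigl(\|X_I^Tx\|^2+\sigma_k(X_I)^2\|x\|^2\bigr),\qquad \|e\|\le f\sqrt k\,\sigma_k(X_I). \tag{5}$$

For a set $S$ of at most $k$ columns of $A$, we write $\sigma=\sigma_k(A_S)$ and
$$\|x\|_S^2=\|A_S^Tx\|^2+\sigma^2\|x\|^2 .$$
The next lemma restates the argument of [11] in terms of this seminorm.

**Lemma 2.2.** *If $\operatorname{rank}A\ge k$ and $\|A^Tx\|\le K\|x\|_S$ for all $x$, then $\rho(S)\le2K$.*

*Proof.* We have $AA^T\preceq K^2(A_SA_S^T+\sigma^2I)$. Hence $\sigma>0$, and $\sigma_i(A)\le\sqrt2K\sigma_i(A_S)$ for $i\le k$. Taking $x=(A_S^+)^Tw$ gives $\|A_S^+A\|^2\le2K^2$, that is, $1+\|W\|^2\le2K^2$ for $W=R_{11}^{-1}R_{12}$. Taking $x\perp\operatorname{range}(A_S)$ gives $\alpha:=\|R_{22}\|/\sigma\le K$. Finally,
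$$\begin{pmatrix}\alpha R_{11}&\\&R_{22}\end{pmatrix}=\begin{pmatrix}R_{11}&R_{12}\\&R_{22}\end{pmatrix}\begin{pmatrix}\alpha I&-W\\&I\end{pmatrix}.$$
Singular value number $k+j$ of the left side is $\sigma_j(R_{22})$. The last factor has squared norm at most $\alpha^2+1+\|W\|^2\le3K^2$. ∎

### 2.3 Sparse Embeddings

Except in Section 5.2, $\Omega\in\mathbb R^{\ell\times n}$ is an OSNAP matrix [13]. Its columns are independent, and each has $s$ nonzeros $\pm s^{-1/2}$ with independent signs. Their positions form a uniform $s$-subset, or consist of one uniform position in each of $s$ equal blocks of rows. CountSketch is the case $s=1$. With $q=s/\ell$, each entry is nonzero with probability $q$, and any $t$ given entries are all nonzero with probability at most $q^t$. *Bucket* $i$ is the set of $j$ with $\Omega_{ij}\ne0$.

**Definition 2.3.** A *run* of SE-QRCS is a pair $(T,S)$ such that $T$ is admissible for $B=A\Omega^T$ and $S$ is admissible for $A_J$, where $J$ is the union of the buckets in $T$.

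This is Algorithm 1 of [9] with $k'=k$, the choice used in all of its experiments.

The entries of $\Omega^T\Omega$ above the diagonal are centered and uncorrelated, with variance $1/\ell$. As in [13], for any fixed $U$ with $n$ columns, the matrix $\Delta=U(\Omega^T\Omega-I)U^T$ therefore satisfies
$$\mathbb E\|\Delta\|_F^2\le 2\|U\|_F^4/\ell,\qquad \mathbb E(\operatorname{tr}\Delta)^2\le2\|U\|_F^4/\ell. \tag{6}$$
Both the upper and the lower bound also need an estimate from below for the tail of a bucket sum.

**Lemma 2.4.** *Let $L\ge2$ be a power of two and $q\le1/(256L^2)$. Let $X=\sum_j\xi_jv_j$, where the $\xi_j$ are independent, equal to $\pm1$ with probability $q/2$ each, and zero otherwise. If $q\sum_j\min(v_j^2,1)\ge1/L$, then $\Pr(X\ge2)\ge e^{-450L}$.*

*Proof.* Put $w_j=\min(|v_j|,1)$. For $a=1,2,4,\dots,L/2$ let $I_a=\{j:1/(2a)<w_j\le1/a\}$, and let $I_L=\{j:w_j\le1/L\}$. The values of $a$ sum to less than $2L$, so some class satisfies $q\sum_{I_a}w_j^2\ge a/(2L^2)$.

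Suppose that $a<L$. Then $q|I_a|\ge a^3/(2L^2)$, so $I_a$ contains $4a$ disjoint groups of size $N=\lfloor a^2/(8L^2q)\rfloor$. With probability at least $qN/4\ge(a/8L)^2$, a group has exactly one nonzero term and that term is positive. Thus the groups together contribute at least $2$ with probability at least $(a/8L)^{8a}\ge e^{-64L}$.

Suppose that $a=L$, and put $\nu=1/(16L)$. Each term of $I_L$ has variance at most $\nu^2$, and their total variance is at least $128L\nu^2$. We can therefore form $64L$ disjoint groups whose sums $Y$ have variance in $[\nu^2,2\nu^2]$. They satisfy
$$\mathbb EY^4\le3(\mathbb EY^2)^2+\mathbb EY^2/L^2\le259(\mathbb EY^2)^2 .$$
By symmetry and the Paley–Zygmund inequality, $\Pr(Y\ge\nu/2)\ge10^{-3}$. Thus the groups contribute at least $2$ with probability at least $1000^{-64L}$.

In both cases the sum of the unused terms is independent of the groups, and is nonnegative with probability at least $1/2$. ∎

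From now on, for $\ell\ge\ell_0$, $L$ is the largest power of two with $e^{450L}\le\ell^{1/32}$. Then $L=\Theta(\log\ell)$, and the condition on $q$ holds whenever $s\le\ell^{1/4}$.

## 3 Strong Rank Revealing Properties of SE-QRCS

By Lemma 2.2 it suffices to bound $\|A^Tx\|$ by a multiple of $\|x\|_S$. We first bound the largest entry of $B^Tx$, and then recover $\|A^Tx\|$ from that entry.

**Lemma 3.1.** *Fix the positions of the nonzeros of $\Omega$, and suppose that any $k$ rows contain at most $sp$ of them. Let the nonzeros be $s^{-1/2}$ times independent signs, or $s^{-1/2}$ times independent standard Gaussians. With probability at least $1-\delta$, every run satisfies, for all $x$,*
$$\|B^Tx\|_\infty\le\Lambda\|x\|_S,\qquad \tau(B)\le2\ell\Lambda^2\sigma^2,\qquad\text{where }\Lambda^2=Cf^4k^2p\log(2\ell/\delta). \tag{7}$$

*Proof.* Fix a $k$-set $T\subseteq[\ell]$ and $u\in\{\pm1\}^k$. Let $X$ have one column $a_j$ for each nonzero $\Omega_{ij}$ with $i\in T$. It has $m\le sp$ columns, and $\sqrt s\,B_Tu=X\xi$, where $\xi$ has independent sign or Gaussian entries.

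Let $V$ hold the leading $\min(k,m)$ right singular vectors of $X$. Put
$$E=X-XVV^T,\qquad W=\begin{pmatrix}V^T\\E/\|E\|_F\end{pmatrix},$$
omitting the second block if $E=0$. The matrix $W$ is not random, $\|W\|\le1$, and $\|W\|_F^2\le k+1$. For an independent standard Gaussian vector $g$,
$$\mathbb E\,e^{\|W\xi\|^2/4}=\mathbb E\,e^{g^TW\xi/\sqrt2}\le\mathbb E\,e^{\|W^Tg\|^2/4}=\prod_i\bigl(1-\sigma_i(W)^2/2\bigr)^{-1/2}\le2^{(k+1)/2}.$$
There are at most $(2\ell)^k$ pairs $(T,u)$. With probability at least $1-\delta$, all of them satisfy $\|W\xi\|^2\le Ck\log(2\ell/\delta)$. We work on this event.

Let $(T,S)$ be a run. The first part of (5) gives $\|X^Tx\|\le f\sqrt{km}\,\|x\|_S$. The second part and the Eckart–Young theorem give $\|E\|_F\le f\sqrt{km}\,\sigma$. Consequently
$$|x^TX\xi|\le\|X^Tx\|\,\|V^T\xi\|+\|x\|\,\|E\xi\|\le f\sqrt{2km}\,\|W\xi\|\,\|x\|_S .$$
Maximizing over $u$, we obtain
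$$\|B_T^Tx\|_1\le Z\|x\|_S,\qquad Z^2=Cf^2k^2p\log(2\ell/\delta). \tag{8}$$

Let $P$ project onto the orthogonal complement of the leading $k-1$ left singular vectors of $A_S$. On the range of $P$ we have $\|x\|_S\le\sqrt2\sigma\|x\|$. Write a column of $B$ as $b=B_Tw+e$, with $\|w\|_\infty\le f$.

If $e\ne0$, then $B_T$ has rank $k$ and $\|e\|\le f/\bar\omega$, where $\bar\omega$ is the largest row norm of $B_T^+$. Choose a unit vector $x_0\in\operatorname{range}(B_T)\cap\operatorname{range}(P)$. By (8),
$$1=\|(B_T^+)^TB_T^Tx_0\|\le\bar\omega\|B_T^Tx_0\|_1\le\sqrt2\,\bar\omega Z\sigma .$$
So $\|e\|\le\sqrt2fZ\sigma$ in all cases, and
$$|x^Tb|\le f\|B_T^Tx\|_1+\|x\|\|e\|\le3fZ\|x\|_S .$$
This is the first claim, with $\Lambda=3fZ$. Taking $x=Pb$ gives $\|Pb\|\le\sqrt2\Lambda\sigma$. Hence $\tau(B)\le\|PB\|_F^2\le2\ell\Lambda^2\sigma^2$. ∎

The estimate $\|B^Tx\|\le\sqrt\ell\,\|B^Tx\|_\infty$ would leave the logarithm in $\Lambda$. The next lemma removes it, by an argument in the spirit of the small-ball method [12].

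**Lemma 3.2.** *Let $\ell\ge\ell_0$, $s\le\ell^{1/4}$, $\theta^2=L/(8\ell)$ and $\eta=\ell^{-1/16}$. Let $\mathcal V\subseteq\mathbb R^n$ be a fixed subspace of dimension at most $\sqrt\ell$. The following holds with probability at least $1-1/\ell$. If $\frac12\le\|\Omega y\|^2\le\frac32$ for all unit $y\in\mathcal V$, then*
$$\|\Omega y+z\|_\infty>\theta\qquad\text{for all unit }y\in\mathcal V\text{ and all }\|z\|\le\eta .$$

*Proof.* The functions $\phi(t)=\min(t^2,\theta^2)/(2\theta)$ and $\psi(t)=\max(|t|-\theta,0)$ are 1-Lipschitz. For a unit vector $y$, put $F_\phi(y)=\sum_i\phi((\Omega y)_i)$, and define $F_\psi(y)$ in the same way.

Replacing column $j$ of $\Omega$ changes either sum by at most $2\sqrt s|y_j|$. By McDiarmid's inequality, each sum is within $\eta\sqrt\ell$ of its mean, except with probability $2\exp(-\ell^{5/8}/2)$. The unit sphere of $\mathcal V$ has an $\eta$-net of size at most $(3/\eta)^{\sqrt\ell}$. With probability at least $1-1/\ell$, both estimates hold on the whole net.

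Suppose that, on this event, the hypothesis holds and the conclusion fails. Then for some net point $y$, the vector $\Omega y$ lies within Euclidean distance $3\eta$ of the cube $[-\theta,\theta]^\ell$. It follows that $F_\psi(y)\le3\eta\sqrt\ell$. The projection of $\Omega y$ onto the cube has norm at least $1/\sqrt2-3\eta\ge1/2$, so $F_\phi(y)\ge1/(8\theta)$. For this fixed net point, we conclude that
$$\mathbb EF_\psi(y)\le4\eta\sqrt\ell,\qquad \mathbb EF_\phi(y)\ge1/(16\theta).$$

Each entry of $\Omega y$ is distributed as $\theta X$, with $X$ as in Lemma 2.4 and $v_j=y_j/(\theta\sqrt s)$. The second inequality says that $\mathbb E\min(X^2,1)\ge1/L$. Separating the terms with $|v_j|>1$ shows that $\mathbb E\min(X^2,1)\le q\sum_j\min(v_j^2,1)$. Lemma 2.4 now gives
$$\mathbb EF_\psi(y)\ge\ell\theta\Pr(X\ge2)\ge\tfrac12\ell^{1/2-1/32}>4\eta\sqrt\ell,$$
which is a contradiction. ∎

To make the sketch size independent of $d$, we sketch a regularized version of $A$. This device is familiar from ridge regression and low-rank approximation [1, 4].

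**Theorem 3.3.** *Let $A\in\mathbb R^{d\times n}$ have rank at least $k$, and let $f>1$, $s\le\ell^{1/4}$ and $n\ge\ell\log\ell$. With probability at least $1-C(k^2/\ell+\ell^{-1/2})$, every run of SE-QRCS satisfies*
$$\rho(S)\le Cf^2k^{3/2}\sqrt n .$$

*Proof.* Put $r=\max(3k,\ell^{1/4})$. We may assume that $64r^2\le\ell$, since otherwise the probability bound is vacuous.

The number $m$ of nonzeros in $k$ given rows satisfies $\mathbb E2^m\le e^{qkn}$. Hence $\Pr(m>5qkn)\le e^{-2qkn}\le\ell^{-2k}$. After a union bound over the sets of rows, we apply Lemma 3.1 with $p=5kn/\ell$ and $\delta=1/\ell$. Except with probability $2/\ell$, (7) holds with
$$\Lambda^2\le Cf^4k^3(n/\ell)\log\ell. \tag{9}$$

Let $A=Y\Sigma V^T$ be the compact SVD. Set $\lambda=0$ if $\operatorname{rank}A\le r$. Otherwise choose $\lambda>0$ such that $\sum_i\sigma_i(A)^2/(\sigma_i(A)^2+\lambda)=r$. The matrix $U=(\Sigma^2+\lambda I)^{-1/2}Y^TA$ has $\|U\|\le1$ and $\|U\|_F^2\le r$. By (6), except with probability $64r^2/\ell$, we have $\|\Delta\|\le1/4$ and $|\operatorname{tr}\Delta|\le1/4$.

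If $\lambda>0$, then $\sigma_i(U\Omega^T)^2\le\min(5/4,\sigma_i(B)^2/\lambda)$, and so
$$r-\tfrac14\le\|U\Omega^T\|_F^2\le\tfrac54(k-1)+\tau(B)/\lambda .$$
Thus $\lambda\le2\tau(B)/r$ in all cases, and (7) yields
$$\lambda\|x\|^2\le4\ell^{3/4}\Lambda^2\|x\|_S^2. \tag{10}$$

Let $\mathcal V$ be spanned by the columns of $V$ with $\sigma_i(A)^2\ge\lambda$. Its dimension is at most $2r\le\sqrt\ell$. Every $y\in\mathcal V$ equals $U^T\xi$ for some $\xi$ with $\|\xi\|^2\le2\|y\|^2$. Hence $\bigl|\|\Omega y\|^2-\|y\|^2\bigr|\le\|y\|^2/2$ on $\mathcal V$.

Given $x$, let $y$ be the projection of $A^Tx$ onto $\mathcal V$. The remainder has squared norm at most $\lambda\|x\|^2$, and equals $U^T\xi'$ with $\|\xi'\|^2\le2\lambda\|x\|^2$. Therefore
$$\|A^Tx\|^2\le\|y\|^2+\lambda\|x\|^2,\qquad B^Tx=\Omega y+z,\qquad\|z\|^2\le3\lambda\|x\|^2 .$$

If $\ell\ge\ell_0$, Lemma 3.2 gives $\|y\|\le\max(\|z\|/\eta,\|B^Tx\|_\infty/\theta)$ for all $x$, except with probability $1/\ell$. By (7) and (10),
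$$\|y\|^2\le\bigl(12\ell^{7/8}+8\ell/L\bigr)\Lambda^2\|x\|_S^2 .$$
If $\ell<\ell_0$, we use $\|y\|\le\sqrt2(\sqrt\ell\|B^Tx\|_\infty+\|z\|)$ instead. In both cases, by (9),
$$\|A^Tx\|^2\le C\frac{\ell}{\log\ell}\Lambda^2\|x\|_S^2\le Cf^4k^3n\|x\|_S^2 .$$
Lemma 2.2 completes the proof. ∎

**Remark 3.4.** The proof of (9) does not use the restrictions on $s$ or on $k^2/\ell$. Suppose only that $n\ge\ell\log\ell$. Outside an event of probability $2/\ell$, whenever $\Omega$ is an $\epsilon$-embedding of the row space of $A$, as assumed in [9], we have $\|A^Tx\|^2\le\ell\Lambda^2\|x\|_S^2/(1-\epsilon)$. So for every sparsity, the factor $\omega^*s$ in the order of (2) can be replaced by $\log\ell$.

**Remark 3.5.** With the operation count of [9], the two factorizations cost $O(dk(\ell+p))$. For CountSketch we may now take $\ell$ of order $\max(Ck^2,\sqrt{nk})$ instead of $\max(d^2,\sqrt{nk})$. Provided that $n\ge\ell\log\ell$, the pivots are then found in $O(\operatorname{nnz}(A)+dk(k^2+\sqrt{nk}))$ operations, even when $A$ is square.

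## 4 Lower Bounds for SE-QRCS

In this section we construct matrices, fixed before $\Omega$ is drawn, on which SE-QRCS is polynomially worse than sRRQR.

### 4.1 SE-QRCS using strong RRQR

We assume that
$$f\ge2,\qquad k\ge k_0,\qquad\ell\ge k^2,\qquad s\le\ell^{1/8},\qquad n\ge\ell\log\ell. \tag{11}$$
Fix $0<\beta\le f$, and define
$$M=\Bigl\lceil\frac{\ell^{1/8}}s\Bigr\rceil,\qquad m=\Bigl\lfloor\frac{\ell\log\ell}{100s}\Bigr\rfloor,\qquad n_0=n-kM-m\ge\frac n2,\qquad\mu=qn_0,$$
$$\gamma=\sqrt{\mu L},\qquad\Gamma=5\sqrt{\mu\log\ell},\qquad H=\frac{\beta^2k\gamma}{8\log\ell}.$$
The matrix $A\in\mathbb R^{k\times n}$ has three kinds of columns:

- $M$ *unit* columns equal to $e_t$, for each $t\le k$;
- $n_0$ *light* columns equal to $\beta\mathbf 1$;
- $m$ *heavy* columns equal to $H\mathbf 1$.

Let $G_i$ and $N_i$ be the sums of the signs of the light and of the heavy columns in bucket $i$.

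**Lemma 4.1.** *Under (11), the following hold with probability at least $1-C\ell^{-1/8}$.*

*(a) Every bucket contains at most two unit columns, and never two equal ones. It contains at most $2\log\ell$ heavy columns, and $|G_i|\le\Gamma$.*

*(b) For each $t\le k$, some bucket has $G_i\ge\gamma$, no heavy column, and exactly one unit column, namely $e_t$ with a positive sign.*

*Proof.* We have $Mq\le2\ell^{-7/8}$ and $k\le\sqrt\ell$. The claim about unit columns in (a) fails with probability at most $\ell k(Mq)^2+\ell(kMq)^3\le12\ell^{-1/8}$. The number $Y$ of heavy columns in a bucket satisfies $\mathbb Ee^Y\le e^{2mq}\le\ell^{1/50}$, so $\Pr(Y>2\log\ell)\le\ell^{-1.98}$. Since $\mu\ge\frac12\log\ell$, Bernstein's inequality gives $\Pr(|G_i|>\Gamma)\le2\ell^{-3}$. A union bound over the buckets proves (a).

Call a bucket *good* if $G_i\ge\gamma$ and it has no heavy column. Let $\chi$ vanish below $\gamma$, equal $1$ above $2\gamma$, and be linear in between. The number of good buckets is at least
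$$F=\sum_i\chi(G_i)\,1\{\text{bucket }i\text{ has no heavy column}\}.$$
Lemma 2.4 with $v_j=1/\gamma$ gives $\Pr(G_i\ge2\gamma)\ge\ell^{-1/32}$. Also $(1-q)^m\ge\ell^{-1/50}$. Hence $\mathbb EF\ge\ell^{1-1/32-1/50}\ge2\ell^{15/16}$.

Resampling a light column of $\Omega$ changes $F$ by at most $2s/\gamma$, and resampling a heavy one changes it by at most $s$. The squares of these bounds sum to $4s\ell/L+ms^2\le\ell^{5/4}$. By McDiarmid's inequality, $F\ge\ell^{15/16}$ except with probability $2\exp(-2\ell^{5/8})$.

Fix $t$, and condition on all columns of $\Omega$ except those belonging to the copies of $e_t$. The other unit columns meet at most $kMs\le2\ell^{5/8}$ buckets. If $F\ge\ell^{15/16}$, a set $\mathcal G$ of at least $\ell^{15/16}/2$ good buckets is free of them.

In either OSNAP model, revealing the $s$ entries of a column one at a time shows that it has no positive entry in $\mathcal G$ with probability at most $e^{-q|\mathcal G|/3}$. This happens to all $M$ copies with probability at most $\exp(-\ell^{1/16}/6)$. A union bound over $t$, together with (a), proves (b). ∎

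**Theorem 4.2.** *Assume (11). There is a matrix $A\in\mathbb R^{k\times n}$ of rank $k$ such that, with probability at least $1-C\ell^{-1/8}$, some run of SE-QRCS satisfies*
$$\frac{\sigma_1(A)}{\sigma_1(R_{11})}\ge cf^2k^{3/2}\sqrt n\qquad\text{and}\qquad\|R_{11}^{-1}R_{12}\|_2\ge cf^2k^{3/2}\sqrt n .$$

*Proof.* Let $T$ consist of one bucket from Lemma 4.1(b) for each $t$, and let $g\in[\gamma,\Gamma]^k$ list their values $G_i$. With $D=1+\beta\mathbf 1^Tg\ge\beta k\gamma$,
$$\sqrt s\,B_T=I+\beta\mathbf 1g^T,\qquad(\sqrt s\,B_T)^{-1}=I-\frac\beta D\mathbf 1g^T .$$
Every column of $B$ has the form $\sqrt s\,b_i=u_i+(\beta G_i+HN_i)\mathbf 1$, where $u_i\in\{0,\pm1\}^k$ has at most two nonzeros. Therefore $B_T^{-1}b_i=u_i+\kappa_i\mathbf 1$, where
$$|\kappa_i|=\frac{|\beta(G_i-g^Tu_i)+HN_i|}{D}\le\frac{3\Gamma}{k\gamma}+\frac\beta4\le\frac{1+\beta}4. \tag{12}$$
The last step uses $k\ge k_0$ and the fact that $\Gamma/\gamma$ is bounded by an absolute constant. All coefficients are thus at most $(5+f)/4\le f$ in absolute value, and $T$ is admissible.

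The matrix $A_J$ consists of $e_1,\dots,e_k$ and light columns. Since $\beta\le f$, its unit columns form an admissible set $S$. Then $A_S=I$, and the heavy columns show that both quantities in the theorem are at least $H\sqrt{km}$. Finally $\gamma^2m\ge cn\log^2\ell$, so
$$H\sqrt{km}\ge c\beta^2k^{3/2}\sqrt n .$$
Take $\beta=f$. ∎

Appending zero rows extends the example to every $d\ge k$. Multiplying $A$ on the left by $(AA^T)^{-1/2}$ preserves admissibility, and gives an example with orthonormal rows and the same lower bound on $\sigma_k(A)/\sigma_k(R_{11})$. By (6), $\Omega$ is a $\frac12$-embedding of the row space with probability $1-O(k^2/\ell)$. The example therefore also applies under the hypothesis of [9], and shows that for $s=1$ the factor $\omega^*$ in (2) cannot tend to zero.

The bad pivots can also be reached from the standard starting point.

**Corollary 4.3.** *Assume (11), $f=2$ and $\ell\ge k^3$. There is a matrix such that, with probability at least $1-C\ell^{-1/8}$, Algorithm 4 of [11], applied in both stages with a suitable choice of interchanges, returns $S$ with $\rho(S)\ge ck^{3/2}\sqrt n$.*

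*Proof.* Take $\beta=1/4$. The first $k$ buckets contain no unit column, except with probability $k^2Mq\le2\ell^{-5/24}$. Each of them contains an index that lies in none of the other $k-1$, except with probability $ke^{-qn/2}\le\ell^{-1/6}$. In that case the first $k$ rows of $\Omega$ are independent.

There are finitely many possible $\Omega$. Hence an arbitrarily small generic perturbation of $A$ makes any $k$ of its columns independent, and does the same for the first $k$ columns of $B$ whenever those rows of $\Omega$ are independent. We take it small enough for the strict inequalities below.

In either stage, let $X$ be the unperturbed matrix, $X'$ the perturbed one, and $I^*$ the target set $T$ or $S$. Let $I$ be the current set. Initially, each column of $X$ in $I\setminus I^*$ is a multiple of $\mathbf 1$ whose coefficients in the basis $X_{I^*}$ are at most $5/16$ in absolute value. We only exchange elements of $I\setminus I^*$ for elements of $I^*\setminus I$, so this remains true.

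If $X_I$ is singular, then $|\det X'_{I^*}/\det X'_I|>k!\,2^k$. Up to sign, this ratio is the minor of $(X'_I)^{-1}X'$ with rows $I\setminus I^*$ and columns $I^*\setminus I$. Some entry of that submatrix exceeds $2$ in absolute value, and gives a legal interchange.

If $X_I$ is nonsingular and $I\ne I^*$, then $I\setminus I^*$ has one element. The remaining interchange multiplies the unperturbed volume by at least $16/5>2$, so it is also legal.

The algorithm therefore reaches $I^*$. It stops there, because all unperturbed coefficients are at most $21/16<2$. The bound on $\rho(S)$ follows from the proof of Theorem 4.2 by continuity. ∎

### 4.2 SE-QRCS using QRCP

In the next example the greedy rule itself selects buckets whose sums are biased in the same direction.

**Theorem 4.4.** *Let $s=1$, $k\ge k_0$, $100k^2\le\ell\le k^{10}$ and $n\ge\ell\log\ell$. There is a matrix $A\in\mathbb R^{(k+1)\times n}$ such that the following holds with probability at least $0.9$. If QRCP is used in both stages, with any rule for ties, then both selected sets are admissible for $f=2$, and*
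$$\|A-A_SA_S^+A\|_2\ge ck\sqrt n\,\sigma_{k+1}(A)>0 .$$

*Proof.* Put $m=\lfloor\ell/(100k)\rfloor$, $n_0=n-(2k-1)-m$, $\mu=n_0/\ell$, $\Gamma=5\sqrt{\mu\log\ell}$ and $H=k^2\sqrt\mu/2000$. Define
$$v_i=e_i+e_k+e_{k+1}\ \ (i<k),\qquad v_k=-\tfrac12\sum_{i<k}e_i+e_k+e_{k+1},\qquad u=\eta\sum_{i<k}e_i+\tfrac k4e_k .$$
Let $\hat A$ consist of two copies of each $v_i$ with $i<k$, one copy of $v_k$, $n_0$ copies of $u$, and $m$ heavy columns $He_k$. Set $A=\operatorname{diag}(1,\zeta,\dots,\zeta^k)\hat A$. We choose $\eta>0$ small, and then $\zeta>0$ small. There are finitely many $\Omega$, so these choices can be made uniformly.

*Reduction to elimination.* Suppose that $i-1$ pivots with a nonzero leading minor have been chosen. By the Cauchy–Binet formula, the residual norm of a column is $\zeta^{i-1}(|h|+o(1))$ as $\zeta\to0$, where $h$ is its entry in row $i$ of the Schur complement of the unscaled matrix. So QRCP chooses a column that maximizes $|h|$. After $k$ such steps, $\omega_i\|e\|=O(\zeta)$ in (4), and $w$ tends to the coefficient vector computed from the first $k$ rows. It suffices to show that these coefficients are less than $2$ in absolute value.

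*The random event.* Except with probability $2k^2/\ell+2km/\ell\le0.04$, the copies of the $v_i$ lie in distinct buckets that contain no heavy column. Except with probability $\ell(m/\ell)^{11}+2\ell^{-2}=O(1/k)$, every bucket has at most $10$ heavy columns, and the signs of its copies of $u$ sum to at most $\Gamma$ in absolute value.

Up to sign, a bucket containing $v_i$ then gives the column $v_i+gu$, with $g$ an integer. For $i<k$, let $g_i$ be the larger of its two values of $g$, and let $g_k$ be the value for $v_k$.

Condition on distinct positions, and on the signs, of the copies of the $v_i$. The difference $Y$ of the two values for $v_i$ has $\mathbb EY^2=2\mu$ and $\mathbb EY^4\le4(2\mu)^2$. By Hölder's inequality, $\mathbb Eg_i=\mathbb E|Y|/2\ge\sqrt\mu/3$. Resampling one copy of $u$ changes $\sum_{i<k}g_i$ by at most $2$, and does so with probability at most $4k/\ell$. The Efron–Stein inequality bounds the variance of this sum by $8k\mu$. Thus $\sum_{i<k}g_i\ge k\sqrt\mu/4$, except with probability $O(1/k)$.

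All these events hold together with probability at least $0.9$. Since $\Gamma\le16\sqrt{\mu\log k}$, they imply
$$D:=k+1+\frac k4\Bigl(\sum_{i<k}g_i+2g_k\Bigr)\ge\frac{k^2\sqrt\mu}{20},\qquad\frac{k\Gamma}2+10H\le\frac D5 .$$

*The first stage.* By induction, at step $i<k$ the Schur entry is $1+\eta g+O(\eta^2)$ for a column $v_i+gu$. For every other column it is at most $\frac12+O(\eta)$ in absolute value. So the pivot is $z_i=v_i+g_iu$, up to sign.

For step $k$ and for admissibility, we may compute at $\eta=0$ by continuity. Put $z_k=v_k+g_ku$. In the first $k$ rows,
$$z_1+\dots+z_{k-1}+2z_k=De_k .$$
Up to sign, each column other than $z_1,\dots,z_k$ has the form $te_k$, or $z_i+te_k$ with $i<k$, where $|t|\le D/5$. Its Schur entry at step $k$ is $t$, whereas that of $z_k$ is $D/2$. Hence $z_k$ is the last pivot, and all coefficients are at most $1+2/5$.

*The second stage.* The lifted columns are $v_1,\dots,v_k$ and copies of $u$. The first $k-1$ pivots are $v_1,\dots,v_{k-1}$. The next Schur entries are $(k+1)/2$ for $v_k$ and $k/4+O(\eta)$ for $u$, so $v_k$ is chosen. We have
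$$v_1+\dots+v_{k-1}+2v_k=(k+1)(e_k+e_{k+1}). \tag{13}$$
The coefficients of $u$ are therefore at most $\frac12+O(\eta)$, and $S$ is admissible.

*The error.* By (13), each heavy column has Schur entry $-H$ in row $k+1$. The block $R_{22}$ is a single row, so $\|R_{22}\|\ge\zeta^kH\sqrt m/2$. In particular $A$ has rank $k+1$. On the other hand, $\sigma_{k+1}(A)$ is at most the norm of the last row of $A$, which is less than $\zeta^k\sqrt{2k}$. The ratio is at least $H\sqrt{m/(8k)}\ge ck\sqrt n$. ∎

On the same matrix, sRRQR with $f=2$ has error at most $2\sqrt{kn}\,\sigma_{k+1}(A)$. Sketching thus increases the error by a factor of order at least $\sqrt k$.

## 5 Sketch Size of SE-QRCS

We now take $s=1$ and ask whether the condition $\ell\ge Ck^2$ is needed. The answer depends on the distribution of the nonzeros.

### 5.1 SE-QRCS with random signs

**Theorem 5.1.** *Let $\Omega$ be a CountSketch with $\ell\ge20k$, and let $n\ge2k+1$ and $f>1$. For every $K$ there is a matrix $A\in\mathbb R^{k\times n}$ of rank $k$ with the following property. With probability at least $\frac1{48}\min(1,k^2/\ell)$, the sketch has an admissible set $T$ for which every $k$-subset $S\subseteq J$ has $\rho(S)>K$.*

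*Proof.* Let $t=\min(k,\lfloor\sqrt\ell\rfloor)$. The nonzero columns of $A$ are:

- a *simplex* $e_1,\dots,e_t,-(e_1+\dots+e_t)$;
- a *pair* $e_i,-e_i$ for each $t<i\le k$;
- one column $\eta a$, where $a\in\operatorname{span}(e_1,\dots,e_t)$ is a unit vector outside the span of any $t-1$ simplex columns.

Consider the event that the simplex occupies exactly $t$ buckets and that its two colliding columns have the same sign. Its probability is
$$\binom{t+1}2\frac1{2\ell}\prod_{i<t}\Bigl(1-\frac i\ell\Bigr)\ge\frac{t^2}{8\ell}.$$
Condition on such a placement, and call these $t$ buckets *special*.

View each pair as an edge between its two buckets, and identify the special buckets to one vertex. Two independent endpoints then coincide with probability at most $t^2/\ell^2+1/\ell\le2/\ell$. The expected number of cycles, including loops, is at most $\sum_{j\ge1}(4k/\ell)^j\le1/4$. The column $\eta a$ avoids all other nonzero columns with probability at least $0.9$. So with total probability at least $t^2/(12\ell)\ge\min(1,k^2/\ell)/48$, the collision occurs, there is no cycle, and $\eta a$ is isolated.

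On this event the edges form a forest, and each tree has at most one special bucket. Root each tree at its special bucket if it has one, and arbitrarily otherwise. In the coordinates given by the edges of a tree, its buckets form a signed incidence matrix. Its non-root buckets are therefore a basis for these coordinates, and the root's part is a combination of them with coefficients $\pm1$.

Let $T$ consist of the $k-t$ non-root buckets, the $t-1$ special buckets without the collision, and the bucket of $\eta a$. These $k$ columns of $B$ are independent. Since the simplex sums to zero, the simplex part of the collision bucket is a signed sum of the simplex parts of the other special buckets. The remaining parts of the special buckets belong to different trees. Thus every column of $B$ has coefficients in $\{0,\pm1\}$, and $T$ is admissible.

The set $J$ misses both colliding columns, so $A_J$ is within $\eta$ of a matrix of rank $k-1$. Hence $\sigma_k(A_S)\le\eta$, whereas $\sigma_k(A)\ge1$. Take $\eta<1/K$. ∎

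Let $k^{-2}\le\delta<1/48$, and consider sketch sizes with $\ell\ge20k$ and $\ell\log\ell\le n$. By Theorems 3.3 and 5.1, order $k^2/\delta$ buckets are necessary and sufficient for all runs to be rank revealing with probability $1-\delta$.

### 5.2 SE-QRCS with Gaussian values

The failure above comes from an exact cancellation. With Gaussian values the sketch may still lose rank, but a bucket whose combination is explained by the other buckets is unlikely to hide an important column. We quantify this with leave-one-out leverage scores, an idea used for uniform sampling in [5].

**Theorem 5.2.** *Let $\operatorname{rank}A\ge k$, $f>1$ and $k\le\ell\le n$. Fix any partition of the columns into $\ell$ buckets of size at most $\lceil n/\ell\rceil$, and let the nonzeros of $\Omega$ be independent standard Gaussians. With probability at least $1-\delta$, every run satisfies*
$$\rho(S)\le C\delta^{-1}f^3k^3\sqrt{n\log(2\ell/\delta)} .$$

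*Proof.* Let $B_{-i}$ be $B$ without column $i$, and put $P_i=B_{-i}B_{-i}^T+\tau(B_{-i})I$. This matrix is independent of $b_i$. Define $Q_i(v)=v^TP_i^+v$ for $v\in\operatorname{range}(P_i)$, and $Q_i(v)=\infty$ otherwise. Set
$$\alpha_i=Q_i(b_i),\qquad m_i=\sum_{j\in\text{bucket }i}Q_i(a_j).$$

By interlacing, $\tau(B_{-i})\ge\lambda:=\sum_{t>k}\sigma_t(B)^2$. Reading $\infty/(1+\infty)$ as $1$, the Sherman–Morrison formula gives
$$\sum_i\frac{\alpha_i}{1+\alpha_i}\le\sum_ib_i^T(BB^T+\lambda I)^+b_i\le k+1. \tag{14}$$

Condition on $B_{-i}$. If $m_i=\infty$, then $\alpha_i=\infty$ almost surely. If $0<m_i<\infty$, then $\alpha_i/m_i$ is a convex combination of squares of independent standard Gaussians. Its Laplace transform at $t>0$ is at most $(1+2t)^{-1/2}$. Taking $t=1/(2u)$, we obtain
$$\Pr(\alpha_i\le um_i\mid B_{-i})\le\sqrt{eu}\qquad(u>0). \tag{15}$$
In particular, $\alpha_i\ge m_i/12$ with conditional probability at least $1/2$. Together with (14), this yields
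$$\mathbb E\sum_i\min(m_i,1)\le48(k+1).$$

Let $\mathcal I=\{i:\alpha_i\le f^2k\}$. Applying (15) with $u=f^2k/m_i$ gives
$$\mathbb E\sum_{i\in\mathcal I,\ m_i>1}\sqrt{m_i}\le f\sqrt{ek}\sum_i\Pr(m_i>1)\le Cfk^{3/2}.$$
By Markov's inequality, applied to the last two displays, $\sum_{i\in\mathcal I}m_i\le Cf^2k^3/\delta^2$ with probability at least $1-\delta/2$. With the same probability, Lemma 3.1 with $p=2kn/\ell$ gives (7) with $\ell\Lambda^2\le Cf^4k^3n\log(2\ell/\delta)$.

Consider any run and any $i\notin T$. Then $P_i\succeq B_TB_T^T+\sigma_k(B_T)^2I$, so (5) shows that $i\in\mathcal I$. By (7),
$$x^TP_ix\le\|B^Tx\|^2+\tau(B)\|x\|^2\le3\ell\Lambda^2\|x\|_S^2 .$$
Using (5) for the columns in $J$, we conclude that
$$\|A^Tx\|^2\le\|A_J^Tx\|^2+\sum_{i\notin T}m_i\,x^TP_ix\le\Bigl(f^2kp+\frac{Cf^2k^3}{\delta^2}\,\ell\Lambda^2\Bigr)\|x\|_S^2 .$$
Lemma 2.2 gives the result. ∎

With $\ell=\lceil\sqrt{nk}\,\rceil$, the operation count in Remark 3.5 becomes $O(\operatorname{nnz}(A)+dk\sqrt{nk})$. The buckets may be contiguous blocks of columns.

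## 6 Conclusion

Under (11) with $\ell\ge Ck^2$, the worst-case factor of SE-QRCS over all admissible runs is $\Theta(f^2k^{3/2}\sqrt n)$. The product of two Gu–Eisenstat factors in (2) is therefore attained, whereas the bucket load and the dependence of the sketch size on $d$ can be removed. The remaining requirement of order $k^2$ buckets for CountSketch comes from its discrete signs, and Gaussian values remove it at the price of a larger factor.

These results concern orders of growth. The thresholds $k_0$ and $\ell_0$ in our proofs are very large, and the examples do not conflict with the good accuracy observed in [9]. Two gaps remain. When sRRQR is started from the greedy pivots, our bounds in the range of Theorem 4.4 leave the factor between $k\sqrt n$ and $k^{3/2}\sqrt n$. We also do not know the optimal power of $k$ in Theorem 5.2.
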